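# Phase Retrieval without Lifting Requires Superlinear Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alternating minimization is preferred to convex relaxations for phase retrieval because it stores a vector rather than an $n\times n$ matrix and runs in nearly linear time. Its initialization, like those of its successors, makes about $\log n$ passes over the data. We show that this cost cannot be avoided, up to a factor $\log\log n$.

Consider $O(n)$ complex Gaussian measurements and any algorithm with $n^{2-\gamma}$ bits of memory. The algorithm may read the measurement vectors in any adaptive order, reread them, and compute for free. If it tolerates a small constant relative error in the magnitudes, it needs $\Omega(n\log n/\log\log n)$ reads to obtain any constant correlation with the signal. Spectral initialization uses $O(n\log n)$ reads. With known phases, or with enough memory to store the data, $O(n)$ reads suffice. The bound is unconditional and extends to every memory size $o(n^2)$.

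## 1 Introduction

Phase retrieval asks for a vector $x\in\mathbb C^n$, given Gaussian vectors $a_1,\dots,a_m$ and magnitudes $y_i\approx|\langle a_i,x\rangle|$.

Netrapalli, Jain and Sanghavi [21] argued for non-convex methods on computational grounds. Convex relaxations [8, 30] lift the problem to a state of size $n^2$. Alternating minimization from a spectral start keeps a state of size $n$ and runs in time $n^2\,\mathrm{polylog}\,n$. Their analysis used fresh measurements in each iteration, although they observed that reusing measurements works better. Later work removed the resampling and reduced $m$ to $O(n)$ [11, 29].

One logarithm remains in the running time. A random vector has squared correlation about $1/n$ with $x$, and each pass of power iteration multiplies this by a constant. Could an algorithm do better by choosing which measurements to reuse, and when? We show that it can gain very little unless it has nearly enough memory to lift.

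**Our contribution**:

- Let $m=O(n)$, let the memory be $S$ bits, and put $L=\log(n^2/S)$. Any algorithm making at most $cnL/\log L$ reads has expected squared correlation $O(e^{-cL})$ with the signal (Theorem 4.4).
- A read takes time $n$. For $S\le n^{2-\gamma}$, stable phase retrieval therefore takes time $\Omega(n^2\log n/\log\log n)$ on an input of size $O(n^2)$ (Corollary 4.5). Spectral initialization is optimal up to the factor $\log\log n$.
- With known phases, one pass gives constant accuracy. Random quadratic systems are thus provably harder than the corresponding linear systems for small-memory algorithms.

**Difference from streaming lower bounds**: With fresh samples, the next sample is independent of the memory given $x$. With passes in a fixed order, the data can be divided among a few parties who rarely communicate. Random access has neither property. Any two measurements may be processed together, and the choice of what to read may itself carry information about $x$.

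**Limitations**: We do not close the $\log\log n$ gap. We charge for whole measurement vectors, so algorithms that read isolated entries are not covered. Our hard instance has a small fixed amount of noise and detector saturation, so we say nothing about algorithms that need exact magnitudes.

Section 2 fixes notation, Section 3 defines the algorithms, and Section 4 proves the lower bound. Two supporting results are proved in Appendix A.

### 1.1 Related Work

**Non-convex phase retrieval**: Gradient methods [11] and alternating projections [29] converge geometrically from a spectral start with $m=O(n)$. In the real case, randomly initialized message passing achieves weak recovery in $O(\log n)$ iterations [12].

**Lower bounds for restricted algorithms**: Logarithmic lower bounds are known for online gradient descent [6], and for eigenvector computation by matrix–vector products [25]. First-order methods with a bounded number of iterations are treated in [9]. These results restrict what is computed from the data.

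**Memory lower bounds**: Following Raz [23], Sharan, Sidford and Valiant [24] proved memory–sample tradeoffs for regression from fresh samples. The bound $\Omega(n\log(1/\epsilon))$ for that model appears in [22]. Multi-pass bounds [14, 20] assume a fixed order. We know of no published superlinear bound for phase retrieval with adaptive rereading.

**Branching programs**: Superlinear time bounds under random access are known for element distinctness and certain algebraic functions [1, 4, 5]. We borrow from these works the idea of cutting a computation into segments and grouping inputs by the segments that read them. Those proofs then fix most of the input. That step is unavailable here, because the fixed measurements would determine $x$.

**Tools**: Our decomposition into sub-Gaussian pieces is in the spirit of [15, 16] and uses the classical optimality condition for mixture likelihoods [19]. Comparing an atypical matrix with a fresh one around a fixed barycenter is inspired by the multi-replica approach to TAP free energies [10, 26]. The log-Sobolev argument is due to Bauerschmidt and Bodineau [3].

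## 2 Notation

We identify $\mathbb C^n$ with $\mathbb R^{2n}$ and write $x\cdot z=\mathrm{Re}(x^*z)$. Gradients are real gradients. A standard complex Gaussian has independent $N(0,1)$ real and imaginary parts, and its law on $\mathbb C$ is $\mathcal N$. As in [21], $\mathrm{dist}(z,x)^2=1-|z^*x|^2/(\|z\|^2\|x\|^2)$.

Fix $\delta\ge1$, $\sigma>0$ and $0<Y<\infty$, and let $n\le m\le\delta n$. Let $x$, the vectors $\sqrt{2n}\,a_i$ and the scalars $w_i$ be independent standard complex Gaussians. The measurements are
$$u_i=a_i^*x,\qquad y_i=\min\{|u_i+\sigma w_i|,\,Y\}. \tag{1}$$
The noise $\sigma$ may be arbitrarily small and the saturation level $Y$ arbitrarily large. Constants $c,C$ depend only on $\delta,\sigma,Y$.

The matrix $A_J$ has rows $a_i^*$ for $i\in J$, and $A=A_{[m]}$. We write $\mathrm{Gauss}$ for the unconditional law of such a matrix. Let $p(y\mid u)$ be the likelihood in (1), with an atom at $Y$, and define
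$$h(y,u)=\log\frac{p(y\mid u)}{p(y\mid 0)},\qquad s=\nabla_u h,\qquad s_i=s(y_i,u_i).$$
Let $\gamma_{y,\omega,v}$ be the law on $\mathbb C$ with density proportional to $\exp(h(y,u)-|u-\omega|^2/2v)$. Put
$$q(y,\omega,v)=\int|u|^2\,d\gamma_{y,\omega,v},\qquad \psi_i=|u_i|^2-q(y_i,0,1).$$

We use relative entropy $\mathrm{KL}$ and mutual information $I$ as in [13]. A measure $\mu$ satisfies $\mathrm{LSI}(C)$ if $\mathrm{KL}(\nu\|\mu)\le C\int\|\nabla\log(d\nu/d\mu)\|^2d\nu$ for all $\nu$. This implies the Poincaré and transport inequalities [2, 27]. In particular, for every 1-Lipschitz $f$,
$$W_2(\nu,\mu)^2\le C'\,\mathrm{KL}(\nu\|\mu),\qquad \mathbb E_\nu(f-\mathbb E_\mu f)^2\le C'(1+\mathrm{KL}(\nu\|\mu)). \tag{2}$$

## 3 Algorithms with Small Memory

An *algorithm with memory $S$ and $T$ reads* has a state of $S$ bits, and free access to $y$, the step number and random coins. At each of $T$ steps it chooses an index $i$, reads $a_i$ exactly, and updates its state. At the end it outputs a unit vector $\hat x$. The choice, the update and the output are arbitrary measurable functions of what is available at that moment.

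This class includes finite-precision implementations of alternating minimization [17, 18] with an iterative least-squares solver. It also includes gradient, Kaczmarz and message passing methods, with any sampling or active-set rule.

For comparison we record the standard upper bound for spectral initialization [11, 21].

> **Algorithm 1.** Start from a random $z$. Repeat $C\log n$ times: replace $z$ by $\sum_i y_ia_ia_i^*z$ and normalize.

**Proposition 3.1.** *For each $\alpha>0$, if $m/n$ is a large enough constant, Algorithm 1 achieves $\mathrm{dist}(\hat x,x)\le\alpha$ with probability $1-o(1)$. It uses $O(n\log n)$ bits and $O(n\log n)$ reads.*

*Proof.* Condition on $x$ with $n\le\|x\|^2\le4n$. Then $n\mathbb E[y_ia_ia_i^*]=\alpha_0I+\alpha_1xx^*/\|x\|^2$. Here $\alpha_1\ge c$, because $\mathbb E[y\mid u]$ increases strictly with $|u|$. The weights $y_i$ are bounded, so with high probability the empirical average is within $C\sqrt{n/m}$ of this matrix in norm [28]. The claim follows from eigenvector perturbation and the usual analysis of power iteration, for which $O(\log n)$ bits per coordinate suffice. ∎

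## 4 Main Results: Analysis

| Task and method | Memory (bits) | Reads |
|---|---|---|
| Known phases, one back-projection | $O(n\log n)$ | $O(n)$ |
| Phase retrieval, storing the data | $O(n^2\log n)$ | $O(n)$ |
| Phase retrieval, Algorithm 1 | $O(n\log n)$ | $O(n\log n)$ |
| Phase retrieval, **any algorithm** | $n^{2-\gamma}$ | $\Omega(n\log n/\log\log n)$ |

*Table 1: Cost of constant accuracy when $m/n$ is a large constant.*

The proof has two parts. First, an observer who sees the algorithm's history and a small set of rows knows little about $x$, provided a certain score vector is small. Second, this score grows by at most a constant factor per $n$ reads.

We fix the coins, so the algorithm is deterministic. With $\varepsilon$ the constant of Theorem 4.1 below, put
$$k=\lceil 2T/(\varepsilon n)\rceil,\qquad \ell=\lfloor\varepsilon n/(2k)\rfloor .$$
We only consider $T\le n\log n$. Cut the run into $t_0\le Ck^2$ *segments* of $\ell$ reads, the last possibly shorter. Let $I_t$ be the set of rows read in segment $t$.

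The *transcript* $\tau_t$ consists of $y$, the indices read in segments $1,\dots,t$, and the states at the ends of those segments. Given $y$, the event that $\tau_t$ takes a specified value is an intersection of $t$ events, of which the $j$-th involves only $A_{I_j}$.

**Theorem 4.1.** *There are constants $\varepsilon,C>0$ with the following property. Let $J$ be a $\tau_t$-measurable set of at most $\varepsilon n$ rows. Let $\nu$ be the law of $x$ given $\mathcal F=(\tau_t,A_J)$, and let $b$ be the component orthogonal to $x$ of*
$$\mathbb E\Big[\sum_{i\notin J}a_is_i\,\Big|\,\mathcal F,x\Big].$$
*Then there is a mean-zero measure $\mu$, determined by the values of $\tau_t,J,A_J$, that satisfies $\mathrm{LSI}(C)$ and*
$$\mathbb E\,\mathrm{KL}(\nu\|\mu)\le C(1+\mathbb E\|b\|^2).$$

The *pattern* $P_t(i)$ of row $i$ is the set of the first $k$ segments up to $t$ that read it, or all such segments if there are fewer than $k$. There are at most $K=(t_0+1)^k$ patterns. For a pattern $P\subseteq[t]$ define
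$$J_t(P)=\{i:|P_t(i)|=k\}\ \cup\ \bigcup_{j\in P}I_j .$$
This set has size at most $T/k+k\ell\le\varepsilon n$. Let $D_t(P)$ be the divergence $\mathrm{KL}(\nu\|\mu)$ of Theorem 4.1 for $J=J_t(P)$. We measure progress by
$$\Gamma_t=\mathbb E\max_P\mathbb E[D_t(P)\mid\tau_t].$$

**Theorem 4.2.** *There are constants $k_0,\theta_0$ such that, if $k\ge k_0$, $n^{-1/100}\le\theta\le\theta_0$ and $t_0S+T\log m\le\theta^{24}n^2/2$, then*
$$\Gamma_{t_0}\le CK\sqrt\theta\,n\,e^{CT/n}.$$

**Intuition and key challenge**: The score $s_i$ points along the unknown phase of $u_i$. A party that has squared correlation $\rho$ with $x$ should therefore know only an $O(\rho)$ fraction of $\sum_i|s_i|^2$. This is the same exchange between phase estimates and signal estimates that drives alternating minimization.

The difficulty is that a party could know little about $x$ overall, yet know the phases of its own rows. We show that such knowledge would bias the true magnitudes $|u_i|$ upward relative to the recorded ones, which the variables $\psi_i$ detect. An adaptively selected set of rows may show this bias, but all the rows together cannot. The next lemma makes this precise.

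**Lemma 4.3.** *Let $n^{-1/100}\le\theta\le\theta_0$ and $r=\lceil\theta^3n\rceil$. Let $G$ be a random subset of a fixed set of at most $r$ rows, and let $\mathcal T$ be a random variable that determines $y$ and $G$. Let $b$ be a random vector with $x^*b=0$ and $\mathbb E\|b\|^p\le C_pn^{p/2}$ for all $p$. Put $X=(x,b)$ and $H=\sum_{i\in G}h(y_i,u_i)$. Assume:*

*(a) under the measure $e^{-H}d\mathbb P$, the variables $X$ and $A_G$ are conditionally independent given $\mathcal T$;*

*(b) $\mathbb E\,\mathrm{KL}(\mathrm{law}(A_G\mid\mathcal T,X)\,\|\,\mathrm{Gauss})\le\theta^{24}n^2$.*

*Then there is a random variable $W$ with $I(x;A_G,W\mid\mathcal T)\le C\theta n$ such that, for $\bar x=\mathbb E[x\mid\mathcal T,A_G,W]$ and every $\alpha\in(0,1]$,*
$$\mathbb E\sum_{i\in G}(a_i^*b)\cdot s_i\le\alpha\,\mathbb E\Big[\|A_Gb\|^2+\frac{|G|\,\|b\|^2}{n}\Big]+\frac{C_1}{\alpha}\Big(\mathbb E\sum_{i\in G}\psi_i+C_2\,\mathbb E\frac{|G|\,\|\bar x\|^2}{n}+C_2\sqrt\theta\,r\Big).$$

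Theorem 4.1 and Lemma 4.3 are proved in Appendix A.

*Proof of Theorem 4.2.* The law of $x$ given $\tau_0=y$ is rotation invariant. So $b=0$ at time zero, and $\Gamma_0\le C$.

Fix $t\ge1$. Let $P^\star$ be a $\tau_t$-measurable maximizer in the definition of $\Gamma_t$, and let $b$ be the vector of Theorem 4.1 for $J=J_t(P^\star)$. Since $|s_i|\le C|u_i|$ (Lemma A.1), $b$ has the moments required by Lemma 4.3. Moreover,
$$\Gamma_t\le C(1+\mathbb E\|b\|^2),\qquad \mathbb E\|b\|^2=\mathbb E\sum_{i\notin J}(a_i^*b)\cdot s_i. \tag{3}$$

**Cells.** Divide $[m]$ into $\lceil m/r\rceil$ fixed blocks of size at most $r$. A *cell* is a pair $(P,B)$ of a pattern and a block. For each cell, put $t'=\max P$, with $t'=0$ if $P$ is empty, and
$$G=\{i\in B:P_t(i)=P\},\qquad \mathcal T=(\tau_{t'},\,G,\,A_{J_{t'}(P)\setminus G}).$$
The sets $G$ partition $[m]$. Let $b'=b$ if $|P|<k$ and $P\cap P^\star=\emptyset$, and let $b'=0$ otherwise. The cells of the first kind contain exactly the rows outside $J$. We check the hypotheses of Lemma 4.3 for $(G,\mathcal T,b')$.

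**Hypothesis (a).** Fix a value $G_0$ of $G$. After reweighting by $\exp(-\sum_{i\in G_0}h(y_i,u_i))$, the matrix $A_{G_0}$ is independent of $(x,y,A_{G_0^c})$. Now fix a value of $\mathcal T$ with $G=G_0$.

The constraints imposed by segments in $P$ involve only $A_{G_0}$ and rows recorded in $\mathcal T$. The other segments up to $t'$ do not read $G_0$. There are two cases.

- If $|P|=k$, then $\tau_{t'}$ determines $G$, and $b'=0$.
- If $|P|<k$, the remaining constraint is that the run from $t'$ to $t$ avoids $G_0$ and produces $G=G_0$. This event is decided without $A_{G_0}$. On it, $\tau_t$ and $b'$ are also computed without $A_{G_0}$.

In both cases the conditioning factors into a constraint on $A_{G_0}$ and a constraint on the other variables. This proves (a).

**Hypothesis (b).** Let $d$ be the discrete part of $\tau_t$. It takes at most $M=2^{t_0S}m^T$ values. The pair $(\mathcal T,X)$ is a function of $(d,x,y,A_{G^c})$, so by convexity we may condition on the latter.

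For fixed $G_0$, the law of $A_{G_0}$ given $(x,y,A_{G_0^c})$ has density $\prod_{i\in G_0}e^{h(y_i,u_i)}/\mathbb E_ae^{h(y_i,a^*x)}$ relative to $\mathrm{Gauss}$. By Lemma A.1 and Jensen's inequality, its logarithm is at most $Cr(1+\|x\|^2/n)$.

Conditioning also on $d$ multiplies this density by at most $1/\mathbb P(d\mid x,y,A_{G(d)^c})$. Each value of $d$ contributes at most one to the expectation of this factor, so its expected logarithm is at most $\log M$. The divergence in (b) is therefore at most $Cr+\log M\le\theta^{24}n^2$.

**Summing over cells.** Apply Lemma 4.3 to every cell, including those with $b'=0$, and add the inequalities.

The terms multiplied by $\alpha$ total at most $\mathbb E(\|A\|^2+\delta)\|b\|^2\le C\mathbb E\|b\|^2+C$. The terms $\psi_i$ now range over all rows. Since $\mathbb E[|u_i|^2\mid x,y_i]=q(y_i,0,\|x\|^2/2n)$, Lemma A.1 gives $|\mathbb E\sum_{i\le m}\psi_i|\le C\sqrt n$. Taking $\alpha$ to be a small constant and using (3), we get
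$$\Gamma_t\le \frac Cn\sum_{\rm cells}\mathbb E\,|G|\,\|\bar x\|^2+CK\sqrt\theta\,n. \tag{4}$$

**Moving back in time.** For a cell $(P,B)$, let $\mu$ be the measure in the definition of $D_{t'}(P)$. It has mean zero, so (2) gives
$$\|\bar x\|^2\le C\,\mathrm{KL}(\mathrm{law}(x\mid\mathcal T,A_G,W)\,\|\,\mu).$$
Compared with $(\tau_{t'},A_{J_{t'}(P)})$, this conditioning carries at most $r+C\theta n$ further information about $x$. Also, $G$ is contained in the $\tau_{t'}$-measurable set $G'=\{i\in B:P_{t'}(i)=P\}$. The chain rule now gives
$$\mathbb E\,|G|\,\|\bar x\|^2\le C\,\mathbb E\,|G'|D_{t'}(P)+Cr\theta n.$$

For fixed $t'\ge1$, the sets $G'$ of the cells with $\max P=t'$ are disjoint subsets of $I_{t'}$. Their sizes sum to at most $\ell$. For $t'=0$ they sum to $m$. Hence (4) becomes
$$\Gamma_t\le\frac{C\ell}{n}\sum_{j=1}^t\Gamma_j+CK\sqrt\theta\,n.$$
For $k\ge k_0$ we have $C\ell/n\le1/2$. All $\Gamma_j$ are finite by (3), so we can absorb the term $j=t$. The discrete Gronwall inequality finishes the proof. ∎

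Our main theorem follows.

**Theorem 4.4.** *There are constants $c,C>0$, depending only on $\delta,\sigma,Y$, with the following property. Let $L=\log(n^2/S)\ge3$. In the model (1), every algorithm with memory $S\ge1$ and $T\le cnL/\log L$ reads satisfies*
$$\mathbb E\,\mathrm{dist}(\hat x,x)^2\ge1-Ce^{-cL}.$$

*Proof.* We may increase $S$ to at least $n^{3/2}$, which reduces $L$ by a factor of at most four. We may assume that $L$ is large and, by adding reads, that $T=\lfloor cnL/\log L\rfloor$.

Take $\theta=e^{-L/50}\ge n^{-1/100}$. Then
$$t_0S+T\log m\le CL^2e^{-L}n^2\le\theta^{24}n^2/2.$$
For small $c$ we also have $Ke^{CT/n}\le e^{Ck\log k}\le\theta^{-1/4}$. Theorem 4.2 gives $\Gamma_{t_0}\le C\theta^{1/4}n$.

The output is a function of $\tau_{t_0}$. Applying (2) to the real and imaginary parts of $\hat x^*x$ yields
$$\mathbb E|\hat x^*x|^2\le C(1+\mathbb ED_{t_0}(\emptyset))\le C\theta^{1/4}n.$$
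Finally, $\|x\|^2\ge n$ except with probability $e^{-cn}$. ∎

Call an algorithm *$\eta$-stable* if the following holds for every $x\neq0$, with probability at least $2/3$ over $A$ and its coins. On every input $y$ with $\|y-|Ax|\|\le\eta\|Ax\|$, it returns $\hat x$ with $\mathrm{dist}(\hat x,x)\le0.99$.

**Corollary 4.5.** *Fix $\eta,\gamma>0$ and $\delta\ge1$. An $\eta$-stable algorithm for $n\le m\le\delta n$ Gaussian measurements, with memory $n^{2-\gamma}$, makes $\Omega(n\log n/\log\log n)$ reads.*

*Proof.* In (1), $\big|y_i-|u_i|\big|\le\sigma|w_i|+(|u_i|-Y)_+$. For small $\sigma$ and large $Y$, the law of large numbers gives $\|y-|Ax|\|\le\eta\|Ax\|$ with probability $1-o(1)$. Apply Theorem 4.4. ∎

## A Proofs for Section 4

### A.1 A single measurement

**Lemma A.1.** *The following hold uniformly in $y$, $\omega\in\mathbb C$ and $v\in[1/2,2]$.*

*(i) $-C|u|^2\le h(y,u)\le C$. The score $s(y,u)$ is a real multiple of $u$, is $C$-Lipschitz in $u$, and has mean zero given $u$.*

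*(ii) $\gamma_{y,\omega,v}$ satisfies $\mathrm{LSI}(C)$, and $|\int s\,d\gamma_{y,\omega,v}|\le C|\omega|$. Its mean $\bar u$ takes each value in $\mathbb C$ for exactly one $\omega$.*

*(iii) If $u\sim\gamma_{y,\omega,v}$, then $\zeta=(u-\bar u)/\sqrt v$ has density at most $Ce^{C|\zeta|}$ relative to $\mathcal N$.*

*(iv) $q(y,0,v)$ is bounded and $C$-Lipschitz in $v$, and $q(y,\omega,v)\ge q(y,0,v)+c|\omega|^2$.*

*Proof.* For $y<Y$,
$$h(y,u)=-\frac{|u|^2}{2\sigma^2}+\log\mathbb E\,e^{y\,e\cdot u/\sigma^2},$$
where $e$ is uniform on the unit circle. For $y=Y$, the likelihood is bounded below by a positive constant and has bounded derivatives. In both cases $h=-\kappa_y|u|^2/2+f_y(u)$, where $\kappa_y\in\{0,\sigma^{-2}\}$ and $f_y$ is radial with bounded first and second derivatives. These formulas give (i).

By smoothing, $f_y$ is the sum of a bounded function and a function whose Hessian has norm at most $1/4$. The Bakry–Émery and Holley–Stroock criteria [2] give the LSI. The mean map of an exponential family with full support and Gaussian tails is a bijection. Here it vanishes at $\omega=0$ and has bounded derivative $\mathrm{Cov}/v$. Integration by parts gives $\int s\,d\gamma=(\bar u-\omega)/v$, which completes (ii).

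The Lebesgue density of $\zeta$ is proportional to
$$\exp\big(-(1+\kappa_yv)|\zeta|^2/2+f_y(\bar u+\sqrt v\zeta)+\lambda\cdot\zeta\big)$$
for some $\lambda$. Since $\zeta$ is centered, integration by parts gives $\lambda=-\sqrt v\,\mathbb E\nabla f_y$, which is bounded. This proves (iii).

For (iv), $\partial_vq(y,0,v)=\mathrm{Var}(|u|^2)/2v^2\le C$. Next let $u=\omega+\sqrt v\,w'$ and $Z=u+\sigma w$, with $w,w'$ independent and standard. Conditioning first on $Z$ gives
$$q(y,\omega,v)=\frac{\sigma^4|\omega|^2+2v\sigma^2\,\omega\cdot\mathbb E[Z\mid y]+v^2\,\mathbb E[|Z|^2\mid y]}{(v+\sigma^2)^2}+\frac{2v\sigma^2}{v+\sigma^2}.$$
Given $|Z|$, the direction of $Z$ is tilted toward $\omega$, so $\omega\cdot\mathbb E[Z\mid y]\ge0$. The law of $|Z|$ is its law at $\omega=0$ reweighted by an increasing function, so $\mathbb E[|Z|^2\mid y]$ is smallest at $\omega=0$. ∎

### A.2 Proof of Theorem 4.1

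Let $\eta$ be a small constant, and define
$$\mu_{J,\kappa}(dx)\propto\exp\Big(-\frac{1+\kappa}2\|x\|^2+\sum_{i\in J}h(y_i,a_i^*x)\Big)dx.$$
This measure is even, so it has mean zero.

**Step 1: if $\|A_JA_J^*-I\|\le\eta$ and $|\kappa|\le\eta$, then $\mu_{J,\kappa}$ satisfies $\mathrm{LSI}(C)$, with $C$ independent of $\eta$.**

We follow [3]. The component of $x$ in the kernel of $A_J$ is an independent Gaussian, so it suffices to treat $U=A_Jx$. Write $(1+\kappa)(A_JA_J^*)^{-1}=(1+3\eta)I-E$ with $0\preceq E\preceq6\eta I$, and use
$$e^{U\cdot EU/2}=\mathbb E_z\,e^{z\cdot E^{1/2}U}$$
for a standard Gaussian $z$. This represents the law of $U$ as a mixture of measures $\pi_z$. Each $\pi_z$ is a product of laws $\gamma_{y_i,\omega_i,v}$, and so satisfies $\mathrm{LSI}(C)$.

The potential of the mixing law has Hessian $I-E^{1/2}\mathrm{Cov}(\pi_z)E^{1/2}\succeq I/2$, so the mixing law also satisfies an LSI. For a test function $f$, applying (2) to the measure proportional to $f^2\pi_z$ gives
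$$\big\|\nabla_z\sqrt{\pi_z(f^2)}\big\|^2=\frac{\|E^{1/2}\mathrm{Cov}_{\pi_z}(f^2,U)\|^2}{4\pi_z(f^2)}\le C\,\mathrm{Ent}_{\pi_z}(f^2)\le C\,\pi_z(\|\nabla f\|^2).$$
The identity $\mathrm{Ent}(f^2)=\mathbb E\,\mathrm{Ent}_{\pi_z}(f^2)+\mathrm{Ent}(\pi_z(f^2))$ proves the claim.

**Step 2: choice of $\mu$.** Take $\varepsilon$ small in terms of $\eta$ and $\delta$. Gaussian singular value bounds [28] and a union bound show that, except with probability $e^{-cn}$, we have $\|x\|^2\ge n$ and
$$\|A_JA_J^*-I\|\le\eta,\qquad\|A_Jx\|\le\eta\sqrt n\qquad\text{for all }|J|\le\varepsilon n. \tag{5}$$

If the first inequality fails for our $J$, let $\mu$ be the prior of $x$. The relative score of $\nu$ is then $\mathbb E[\sum_ia_is_i\mid\mathcal F,x]$. By the Gaussian LSI and Cauchy–Schwarz, this case contributes $O(1)$ to $\mathbb E\,\mathrm{KL}(\nu\|\mu)$. We restrict the remaining expectations to the complementary event, which is $\mathcal F$-measurable.

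Let $V(x)=\sum_{i\in J}u_i\cdot s_i$. Let $\tilde V$ be the same function evaluated after projecting $A_Jx$ onto the ball of radius $\eta\sqrt n$. Then $|\tilde V|\le C\eta^2n$, and $\tilde V$ is $C\eta\sqrt n$-Lipschitz. Put
$$\kappa=\mathbb E[\tilde V\mid\mathcal F]/2n,\qquad \mu=\mu_{J,\kappa}.$$
For small $\eta$, Step 1 applies.

**Step 3: the divergence.** Let $g=\mathbb E[\sum_{i\notin J}a_is_i\mid\mathcal F,x]$. Differentiating Bayes' formula under the integral over $A_{J^c}$ gives $\nabla\log(d\nu/d\mu)=g+\kappa x$. This is justified because $e^h$ and its gradient are bounded.

The number $x^*g$ is real and equals $\Delta-V$, where $\Delta=\mathbb E[\sum_{i\le m}u_i\cdot s_i\mid\mathcal F,x]$. Given $x$, the summands are independent and centered, so $\mathbb E\Delta^2\le Cn$. We have
$$\|g+\kappa x\|^2=\|b\|^2+\frac{(\kappa\|x\|^2+\Delta-V)^2}{\|x\|^2}.$$
Using (5), then $\mathbb E(\|x\|^2-2n)^2\le Cn$, and then (2), we obtain
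$$\mathbb E\,\mathrm{KL}(\nu\|\mu)\le C\,\mathbb E\|b\|^2+C+\frac Cn\mathbb E\,\mathrm{Var}_\nu\tilde V\le C\,\mathbb E\|b\|^2+C+C'\eta^2\,\mathbb E\,\mathrm{KL}(\nu\|\mu).$$
Here $C'$ does not depend on $\eta$, and the left side is finite by the LSI. Choose $\eta$ so that $C'\eta^2\le1/2$. ∎

### A.3 A sub-Gaussian decomposition

**Lemma A.2.** *Let $X$ be a square-integrable random vector and let $\theta>0$. There is a random vector $W$ with $\mathbb E[X\mid W]=W$ such that*
$$\mathbb E[e^{z\cdot(X-W)}\mid W]\le e^{\|z\|^2/2\theta}\ \text{ for all }z,\qquad I(X;W)\le\frac\theta2\,\mathbb E\|W-\mathbb EX\|^2.$$

*Proof.* For a subprobability measure $\pi$, put $Z_\pi(X)=\int e^{-\theta\|X-w\|^2/2}\pi(dw)$. By vague compactness and Fatou's lemma, $\mathbb E\log Z_\pi(X)$ has a maximizer $\pi$, which must have mass one. Perturbing $\pi$ toward a point mass gives
$$F(w):=\mathbb E\big[e^{-\theta\|X-w\|^2/2}/Z_\pi(X)\big]\le1\quad\text{for all }w.$$
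Since $\int F\,d\pi=1$, equality holds $\pi$-almost everywhere.

Given $X$, draw $W$ from $e^{-\theta\|X-w\|^2/2}\pi(dw)/Z_\pi(X)$. Then $W\sim\pi$, and
$$\mathbb E[e^{z\cdot(X-W)}\mid W]=e^{\|z\|^2/2\theta}F(W+z/\theta).$$
This proves the first bound, which forces $\mathbb E[X\mid W]=W$. Comparing $\pi$ with the point mass at $\mathbb EX$ gives
$$I(X;W)=-\tfrac\theta2\mathbb E\|X-W\|^2-\mathbb E\log Z_\pi\le\tfrac\theta2\big(\mathbb E\|X-\mathbb EX\|^2-\mathbb E\|X-W\|^2\big),$$
which is the second bound. ∎

We apply this lemma to conditional laws, selecting the maximizer measurably.

### A.4 Proof of Lemma 4.3

In this proof $A$ means $A_G$, sums are over $i\in G$, and $H(x)=\sum h(y_i,a_i^*x)$. The aim is to show that each $u_i$ has a conditional law close to some $\gamma_{y_i,\omega_i,v}$. We do this by bounding one free energy from both sides.

**Step 1: localization.** Let $\mathbb Q=e^{-H}\mathbb P$. Each possible value of $G$ contributes mass at most one, so $\mathbb Q$ has mass at most $2^r$.

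Apply Lemma A.2 with parameter $\theta$ to $X$ given $\mathcal T$. This gives $W_1$ with $I(X;W_1\mid\mathcal T)\le C\theta n$. Put $\mathcal T_1=(\mathcal T,W_1)$. Since $W_1$ is drawn from $(X,\mathcal T)$, hypothesis (a) also holds given $\mathcal T_1$. Therefore
$$I(X;A\mid\mathcal T_1)\le\mathbb E\,\mathrm{KL}(\mathbb P_{X,A\mid\mathcal T_1}\|\mathbb Q_{X,A\mid\mathcal T_1})\le\mathbb EH+r\log2\le Cr. \tag{6}$$

Apply the lemma again, with parameter $\theta^2$, to $X$ given $(\mathcal T_1,A)$. This gives $W_2$. Let $I_2=I(X;W_2\mid\mathcal T_1,A)$, which is finite. The sub-Gaussian bound given $\mathcal T_1$ and the entropy variational formula [7] give $\mathbb E\|W_2-W_1\|^2\le(2/\theta)(Cr+I_2)$. Hence $I_2\le\theta(Cr+I_2)$, and so
$$I_2\le C\theta r. \tag{7}$$
The variable $W=(W_1,W_2)$ has the required information bound.

Let $(\bar x,\bar b)$ be $W_2$ rounded to a grid of spacing $n^{-2}$. Rounding changes the terms in the lemma negligibly. Let $\bar u_i$ and $\beta_i$ be $a_i^*\bar x$ and $a_i^*\bar b$, rounded in the same way, and put
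$$\mathcal R=(\mathcal T_1,\bar x,\bar b,\bar u,\beta).$$
The rounded variables have entropy $O(n\log n)$. By (b),
$$\mathbb E\,\mathrm{KL}(\mathrm{law}(A\mid\mathcal R)\|\mathrm{Gauss})\le C\theta^{24}n^2. \tag{8}$$
Also, for all $z$,
$$\mathbb E[e^{z\cdot(X-(\bar x,\bar b))}\mid\mathcal R,A]\le2e^{\|z\|^2/\theta^2}. \tag{9}$$
Up to rounding, $\bar u_i$ is a conditional expectation of $u_i$. Thus $\mathbb E\sum|\bar u_i|^4\le Cr$.

Put $v=1-\|\bar x\|^2/2n$ and $\mathcal E=\{v\ge1/2\}$. By (9), the complex inner products of $x-\bar x$ and $b-\bar b$ with $\bar x$ and $\bar b$ are $O(\sqrt n/\theta)$ in every $L^p$. Recall that $\|x\|^2=2n+O(\sqrt n)$ and $x^*b=0$. It follows that, on $\mathcal E$,
$$x-\bar x=\sqrt{2nv}\,e_1+O(1/\theta),\qquad b-\bar b=\sqrt{2n}\,(\rho e_1+\rho'e_2)+O(1/\theta), \tag{10}$$
with the norms of the errors bounded in every $L^p$. Here:

- $e_1=(x-\bar x)/\|x-\bar x\|$;
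- $\rho=-\bar x^*\bar b/(2n\sqrt v)$;
- $\sqrt{2n}\,\rho'e_2$ is the component of $b-\bar b$ orthogonal to $e_1$, with $\rho'\ge0$ and $e_1,e_2$ orthonormal.

The event $\mathcal E\cap\{\|x-\bar x\|^2<n/2\}$ has probability smaller than any power of $1/n$.

On $\mathcal E$, choose $\omega_i$ so that $\gamma_{y_i,\omega_i,v}$ has mean $\bar u_i$. Let $\phi_i$ be the corresponding centered density of Lemma A.1(iii). It is $\mathcal R$-measurable and has the form
$$\log\phi_i(\zeta)=h(y_i,\bar u_i+\sqrt v\zeta)+\lambda_i\cdot\zeta-\Lambda_i. \tag{11}$$
Integration by parts gives $|\lambda_i|\le C(1+|\bar u_i|)$.

Write $I_{\mathcal R}$ for mutual information conditional on the realized value of $\mathcal R$. For a random vector $X^\circ=(x^\circ,b^\circ)$ define
$$\Phi(X^\circ)=\mathbb E\,1_{\mathcal E}\big[H(x^\circ)-I_{\mathcal R}(X^\circ;A)\big].$$
We will use the following consequence of $|s|\le C|u|$. If the vector of arguments of $H$ has mean square norm $O(r)$, then perturbing it by mean square norm $O(\theta^2r)$ changes $\mathbb EH$ by $O(\theta r)$.

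**Step 2: an upper bound on $\Phi(X)$.** By (8) and the Gaussian transport inequality, we can couple $A$, given $\mathcal R$, with a matrix $A'$ of conditional law $\mathrm{Gauss}$ so that $\mathbb E\|A-A'\|_F^2\le C\theta^{24}n$. Take $A'$ independent of $X$ given $(\mathcal R,A)$. Put
$$\zeta_i'=\sqrt{2n}\,a_i'^*e_1,\qquad\xi_i'=\sqrt{2n}\,a_i'^*e_2.$$
By (9), the conditional second moment matrix of $X-(\bar x,\bar b)$ is at most $C\theta^{-2}I$. Together with (10), this gives
$$\mathbb E\,1_{\mathcal E}\sum\Big(|u_i-\bar u_i-\sqrt v\zeta_i'|^2+|a_i^*b-\beta_i-\rho\zeta_i'-\rho'\xi_i'|^2\Big)\le C\theta^2r. \tag{12}$$

The rows of $A'$ are independent given $\mathcal R$. Data processing, superadditivity and convexity therefore give
$$I_{\mathcal R}(X;A)\ge\sum I_{\mathcal R}(X;a_i')\ge\sum\mathbb E\big[\mathrm{KL}(\mathrm{law}(\zeta_i',\xi_i'\mid\mathcal R,\rho')\,\|\,\mathcal N\otimes\mathcal N)\,\big|\,\mathcal R\big].$$
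Let $d_i$ be the divergence of the same conditional law from $\phi_i\mathcal N\otimes\mathcal N$.

Since $\mathbb E[u_i-\bar u_i\mid\mathcal R]$ vanishes up to rounding, (12) gives $|\mathbb E1_{\mathcal E}\sum\lambda_i\cdot\zeta_i'|\le C\theta r$. Substituting (11), we obtain
$$\Phi(X)\le\mathbb E\,1_{\mathcal E}\sum(\Lambda_i-d_i)+C\theta r. \tag{13}$$

**Step 3: a competitor.** Off $\mathcal E$, set $\tilde X=X$. The rest of this step takes place on $\mathcal E$.

Given $\mathcal R$, draw $\tilde X=(\tilde x,\tilde b)$ from $\mathrm{law}(X\mid\mathcal R)$, and let $\tilde e$ be the direction of $z=\tilde x-\bar x$. Then draw a matrix $\tilde A$ with density
$$F_z(\tilde A)=\prod\phi_i(\sqrt{2n}\,\tilde a_i^*\tilde e)$$
relative to $\mathrm{Gauss}$. On the negligible event $\|z\|^2<n/2$, use $F_z=1$ instead.

Both $I_{\mathcal R}(\tilde X;\tilde A)$ and $\mathrm{KL}(\mathrm{law}(\tilde A\mid\mathcal R)\|\mathrm{Gauss})$ are at most $\sum\int\phi_i\log\phi_i\,d\mathcal N\le Cr$. We can therefore couple $\tilde A$ with $A$, given $\mathcal R$, so that $D=A-\tilde A$ satisfies $\mathbb E\|D\|_F^2\le C\theta^{24}n$. Take $\tilde X$ independent of $A$ given $(\mathcal R,\tilde A)$. Then $I_{\mathcal R}(\tilde X;A)\le I_{\mathcal R}(\tilde X;\tilde A)$.

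We claim that $Dz$ is small. Let $\Sigma=\mathbb E[zz^*\mid\mathcal R,\tilde A]$, and let $z'$ be an independent copy of $z$ given $\mathcal R$. Bayes' formula and Cauchy–Schwarz give
$$\mathbb E[\|\Sigma\|_F\mid\mathcal R]=\mathbb E_{\rm Gauss}\big\|\mathbb E_z[zz^*F_z]\big\|_F\le\Big(\mathbb E_{z,z'}\big[|z^*z'|^2\,\mathbb E_{\rm Gauss}F_zF_{z'}\big]\Big)^{1/2}.$$
Each $\phi_i$ has mean one, bounded $L^2(\mathcal N)$ norm, and no Hermite component of degree one. Expanding in Hermite polynomials, for $\|z\|^2,\|z'\|^2\ge n/2$,
$$\mathbb E_{\rm Gauss}F_zF_{z'}\le(1+C|\tilde e^*\tilde e'|^2)^r\le\exp(C\theta^3|z^*\tilde e'|^2).$$
In the other cases the left side equals one.

Given $z'$, (9) shows that $z^*\tilde e'$ is sub-Gaussian with variance proxy $C\theta^{-2}$. For small $\theta_0$ it follows that $\mathbb E\|\Sigma\|_F\le C\sqrt n/\theta$.

Now $\mathrm{tr}(D\Sigma D^*)$ is bounded both by $\|D\|\|D\|_F\|\Sigma\|_F$ and by $\|D\|^2\,\mathrm{tr}\,\Sigma$. All moments of $\|D\|$ and $\mathrm{tr}\,\Sigma/n$ are bounded; note that $\tilde A$ differs from a Gaussian matrix only in the direction $\tilde e$. The geometric mean of the two bounds and Hölder's inequality give
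$$\mathbb E\|Dz\|^2\le C(\mathbb E\|D\|_F^2)^{1/4}(\mathbb E\|\Sigma\|_F)^{1/2}\sqrt n\le C\theta^{11/2}n\le C\theta^2r.$$

By (10), we may thus replace $a_i^*\tilde x$ in $H(\tilde x)$ by $\bar u_i+\sqrt v\,\tilde\zeta_i$, where $\tilde\zeta_i\sim\phi_i\mathcal N$ given $\mathcal R$. Since $\phi_i$ is centered, (11) gives
$$\Phi(\tilde X)\ge\mathbb E\,1_{\mathcal E}\sum\Lambda_i-C\theta r. \tag{14}$$

**Step 4: the posterior is nearly optimal.** By (a), the law of $X$ given $(\mathcal T_1,A)$ is $\pi_A=e^{H-Z(A)}\pi_0$. Here $\pi_0=\mathbb Q_{X\mid\mathcal T_1}$ does not depend on $A$, and $Z(A)$ normalizes.

The pairs $(X,\mathcal R)$ and $(\tilde X,\mathcal R)$ have the same law. So for either choice $X^\circ\in\{X,\tilde X\}$,
$$\mathbb E\,\mathrm{KL}(\mathrm{law}(X^\circ\mid\mathcal R,A)\|\pi_A)=I(X^\circ;A\mid\mathcal R)-\mathbb EH(x^\circ)+\mathbb E\,\mathrm{KL}(\mathrm{law}(X\mid\mathcal R)\|\pi_0)+\mathbb EZ(A).$$
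The last two terms are finite by (6) and (7). The left side is nonnegative for $\tilde X$, and is at most $I_2$ for $X$. Subtracting gives $\Phi(\tilde X)\le\Phi(X)+C\theta r$. With (13) and (14), we conclude that
$$\mathbb E\,1_{\mathcal E}\sum d_i\le C\theta r.$$

By Lemma A.1(ii) and (2), there are variables $(\zeta_i,\xi_i)$, with law exactly $\phi_i\mathcal N\otimes\mathcal N$ given $(\mathcal R,\rho')$, such that
$$\mathbb E\,1_{\mathcal E}\sum\big(|\zeta_i-\zeta_i'|^2+|\xi_i-\xi_i'|^2\big)\le C\theta r. \tag{15}$$
Put $\hat u_i=\bar u_i+\sqrt v\zeta_i$. It has conditional law $\gamma_{y_i,\omega_i,v}$, and $\mathbb E1_{\mathcal E}\sum|u_i-\hat u_i|^2\le C\theta r$.

**Step 5: conclusion.** Define
$$\Psi=\mathbb E\sum\big(1_{\mathcal E}|\omega_i|^2+1_{\mathcal E^c}|u_i|^2\big),\qquad\Omega=\mathbb E\,|G|\,\|\bar x\|^2/n.$$
On $\mathcal E$, replacing $|u_i|^2$ by $|\hat u_i|^2$ costs $C\sqrt\theta\,r$ in total. Lemma A.1(iv) gives
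$$q(y_i,\omega_i,v)-q(y_i,0,1)\ge c|\omega_i|^2-C\|\bar x\|^2/n.$$
Off $\mathcal E$ we have $\|\bar x\|^2>n$, so $\psi_i\ge|u_i|^2-C\|\bar x\|^2/n$. Hence
$$c\,\Psi\le\mathbb E\sum\psi_i+C\Omega+C\sqrt\theta\,r. \tag{16}$$

It remains to bound $\mathbb E\sum(a_i^*b)\cdot s_i$. On $\mathcal E$, replace $s_i$ by $\hat s_i=s(y_i,\hat u_i)$. This costs at most $C(\theta r\,\mathbb E\|Ab\|^2)^{1/2}$. Then replace $a_i^*b$ by $\beta_i+\rho\zeta_i+\rho'\xi_i$. By (12) and (15) this costs $C\sqrt\theta\,r$, because $\mathbb E1_{\mathcal E}(1+|\rho|^2+\rho'^2)\sum|\hat s_i|^2\le Cr$.

Given $(\mathcal R,\rho')$, the three resulting terms satisfy:

- $\beta_i\cdot\hat s_i$ has mean at most $C|\beta_i||\omega_i|$, by Lemma A.1(ii).
- $(\rho\zeta_i)\cdot\hat s_i$ has mean at most $C|\rho|\le C\|\bar x\|\|\bar b\|/n$, because $\zeta_i$ is centered and $s$ is Lipschitz.
- $(\rho'\xi_i)\cdot\hat s_i$ has mean zero.

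Off $\mathcal E$ we use $|s_i|\le C|u_i|$. Cauchy–Schwarz, together with Jensen's inequality for $\bar b$ and $\beta$, now gives
$$\mathbb E\sum(a_i^*b)\cdot s_i\le C\Big(\mathbb E\|Ab\|^2+\mathbb E\frac{|G|\,\|b\|^2}n\Big)^{1/2}(\Psi+\Omega+\theta r)^{1/2}+C\sqrt\theta\,r.$$
Apply the arithmetic–geometric mean inequality with weight $\alpha$, and then (16). This proves the lemma. ∎
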